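# Influence Maximization under Weighted Cascade: A Sharp Threshold for Beating 1 − 1/e

Claude

*Autonomous unpublished manuscript*

The *influence maximization (IM)* problem is to choose $k$ seeds in a network so that a random cascade started from them is as large as possible in expectation. Guo et al. (TODS 2022) showed that a $(1-1/e-\epsilon)$-approximation can be computed faster when the probabilities entering each node sum to at most a constant $c$. The main example is the weighted cascade (WC) model, where $c=1$. This paper determines when the same assumption also permits a better ratio.

We prove that IM under WC model is NP-hard to approximate within $1-1/e+\epsilon$, even on undirected graphs whose maximum degree depends only on $\epsilon$. The result extends to the WC variant with probabilities $\min\{1,\theta/d(v)\}$, for every fixed $\theta\ge1$. To our knowledge, nothing beyond APX-hardness was known on undirected graphs.

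Conversely, for every fixed $c<1$, we give a randomized polynomial-time algorithm under the independent cascade model with ratio $1-1/e+\Omega\big((1-c)^3/\log\frac{2}{1-c}\big)$. Hence, unless NP = RP, the ratio $1-1/e$ can be improved by a constant exactly when $c<1$.

Additional Key Words and Phrases: Influence Maximization; Hardness of Approximation

## 1 INTRODUCTION

A cascade describes how a product or an opinion passes between the users of a social network. In the *independent cascade (IC)* model, an activated node $u$ activates each out-neighbor $v$ with a probability $p(u,v)$, and the IM problem seeks the $k$ best nodes from which to start. A standard choice of probabilities is the *WC model*, where $p(u,v)$ is the reciprocal of the in-degree of $v$.

Kempe et al. [11] show that greedy selection gives a $(1-1/e-\epsilon)$-approximation, and Borgs et al. [5] make it scalable by sampling *reverse reachable (RR) sets*. Guo et al. [8] observe that RR sets are cheaper to generate when the incoming probabilities of each node have a bounded sum. Their algorithm SUBSIM then takes $O(kn\log n/\epsilon^2)$ expected time. They also show that, under WC model on undirected graphs, the expected cost of an RR set is at most the average degree plus one. Recently, Seddighin [16] and Zhang [17] removed the factor $k$ from the running time of IM. All of these algorithms have the same ratio.

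That ratio is optimal under general IC model [7, 11]. However, the reduction joins each set of a coverage instance to its elements by directed edges of probability one. It does not apply to WC model, where an element adjacent to $f$ sets responds to each with probability only $1/f$. There is also reason to expect undirected graphs to be easier. Khanna and Lucier [12] prove that greedy selection beats $1-1/e$ by a constant when probabilities are symmetric, which includes WC model on regular undirected graphs. Schoenebeck and Tao [14] prove APX-hardness for undirected cascade models, and leave a gap between their bound and $1-1/e$.

In this paper, we close the gap for WC model and locate the point at which a better ratio becomes possible.

- Under WC model, ratio $1-1/e+\epsilon$ is NP-hard to achieve on undirected graphs of bounded degree (Theorem 1). The ratio of SUBSIM is therefore optimal even where its RR sets have constant expected cost.
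- The same holds for every fixed $\theta\ge1$ in the WC variant that Guo et al. use to model high influence networks (Theorem 2).
- If incoming probabilities sum to at most a constant $c<1$, a ratio strictly above $1-1/e$ is achievable in randomized polynomial time on all directed graphs (Theorem 3). By Theorem 2, the improvement must vanish as $c\to1$ unless NP = RP. We do not determine its exact rate.

Section 2 collects definitions and known tools. Section 3 treats WC model, and Section 4 extends the result to the WC variant. Section 5 presents the algorithm. Section 6 discusses further related work.

## 2 PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ nodes. We use the live-edge form of IC model [11]. Each edge $(u,v)$ is *live* independently with probability $p(u,v)>0$. A seed set $S$ *activates* every node that it can reach along live edges, including its own nodes. The *in-weight* of $v$ is $\sum_u p(u,v)$.

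**Definition 1 (Influence Maximization).** Let $\mathbb I(S)$ be the expected number of nodes activated by $S$. Given $G$, $p$ and $k\ge1$, find a set of $k$ nodes that maximizes $\mathbb I$. The maximum is denoted by $OPT_k$.

**Cascade models.** Undirected graphs are simple, and each undirected edge stands for two independent directed edges. For a constant $\theta>0$, the model $\mathrm{WC}(\theta)$ sets $p(u,v)=\min\{1,\theta/d(v)\}$, where $d(v)$ is the degree of $v$. Its in-weights are at most $\theta$, and $\mathrm{WC}(1)$ is WC model.

Table 1. Main notation.

| Notation | Meaning |
|---|---|
| $(X,\mathcal F)$ | a set system with universe $X$ |
| $\mathrm{cov}(S)$ | the number of elements covered by the sets in $S\cap\mathcal F$ |
| $\sigma_j$ | the expected number of inner nodes of a gadget activated by $j$ ports |
| $R$ | a random RR set |
| $c,\ \gamma$ | an upper bound on in-weights, and $\gamma=1-c$ |

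### 2.2 Existing Results

The RR set of a target $v$ consists of the nodes with a live path to $v$. A *random* RR set has a uniformly random target.

**Lemma 1 ([5]).** $\mathbb I(S)=n\cdot\Pr[R\cap S\neq\emptyset]$.

**Lemma 2 (Feige [7, Theorem 5.3 and its proof]).** *For every $\epsilon\in(0,1/e)$ there is an integer $f$ such that the following problem is NP-hard. Given $k$ and a set system in which each set has at most $f$ elements and each element lies in at most $f$ sets, distinguish between two cases: (YES) some $k$ sets cover $X$; (NO) any $k$ sets cover at most $(1-1/e+\epsilon)|X|$ elements.*

Both bounds involving $f$ are features of Feige's construction. It starts from a formula with five occurrences per variable, and its numbers of provers and repetitions depend only on $\epsilon$.

Call a set system *$f$-regular* if each set has between $1$ and $f$ elements and each element lies in exactly $f$ sets, with repeated sets allowed. We may assume this in Lemma 2. An element in no set reveals a NO instance, and otherwise padding with singletons does not change the optimum. We may also assume $k\le|X|$.

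### 2.3 Two Standard Tools

The first tool is a mean-field upper bound, of the kind used in [1, 10].

**Lemma 3.** *Suppose $w:V\to[0,1]$ equals $1$ on $S$, and $w(v)\ge1-\prod_{(u,v)\in E}(1-p(u,v)w(u))$ for all $v\notin S$. Then $S$ activates each $v$ with probability at most $w(v)$.*

*Proof.* We use induction on the number of edges. The claim is trivial if $v\in S$ or no edge enters $v$. Otherwise, delete the edges entering $v$. The hypothesis still holds, so each $u$ is activated in the smaller graph with probability at most $w(u)$.

Node $v$ stays inactive exactly when, for each in-neighbor $u$, either $(u,v)$ is not live or $u$ is inactive in the smaller graph. These events are decreasing and have probabilities at least $1-p(u,v)w(u)$. By Harris's inequality [9], their intersection has probability at least the product. ∎

**Lemma 4.** *Let the nodes of a finite undirected graph be divided into layers of equal size, so that each node of layer $i$ has exactly $a_{ij}$ neighbors in layer $j$. Then finite graphs with the same properties exist with arbitrarily large girth.*

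*Proof.* Take the nodes $(v,g)$ with $g\in\mathbb Z_2^E$, and put $(v,g)$ in the layer of $v$. For each edge $e=uv$, join $(u,g)$ to $(v,g+\mathbf 1_e)$. This preserves the numbers $a_{ij}$. A cycle in the new graph projects to a closed non-backtracking walk that uses every edge an even number of times. The walk contains a cycle, so its length is at least twice the old girth. Now repeat the construction. ∎

## 3 HARDNESS UNDER WC MODEL

Section 3.1 introduces a gadget, Section 3.2 derives the lower bound from it, and Section 3.3 proves that the gadget works.

### 3.1 A Switch Gadget

To represent an element of a coverage instance, we need a graph that responds to one seed almost as strongly as to many. Since edges are undirected, it must also send little influence back.

A *gadget* is an undirected graph with $f$ pairwise nonadjacent *ports*, all with the same nonempty neighborhood. The other nodes are *inner* nodes. When a gadget is analyzed on its own, edges entering inner nodes have their $\mathrm{WC}(\theta)$ probabilities, and edges entering ports are never live. Let $\sigma_j$ be the expected number of activated inner nodes when $j$ ports are seeded.

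**Definition 2 (Switch).** A gadget is an *$(f,\eta)$-switch for $\theta$* if

1. $\sigma_1>(1-\eta)\sigma_f$, and
2. when all ports are seeded, each of their neighbors is activated with probability less than $\eta$.

**Lemma 5.** *For every $f\ge1$ and $\eta\in(0,1)$, there is an $(f,\eta)$-switch for $\theta=1$.*

**Main idea.** Under WC model, a regular graph of large degree and girth behaves like a critical branching process. If each node receives a small outside signal $s$, its activation probability satisfies $q\approx1-e^{-q-s}$, so $q\approx\sqrt{2s}$. This is the familiar square-root response of mean-field critical percolation (cf. [3]).

We place $L$ such graphs in series, coupled so weakly that each stays critical and feedback is negligible. The response to $j$ seeded ports is then proportional to $j^{1/2^L}$, which is almost constant for $1\le j\le f$. Leaves attached to the last layer make its response dominate the count.

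### 3.2 Influence Maximization: A Tight Bound

A switch allows an undirected graph to imitate a coverage function.

**Lemma 6.** *Fix $\theta>0$, $f\ge1$ and $\xi\in(0,1)$, and let $\eta=\xi/(4f\max\{1,\theta\})$. Suppose an $(f,\eta)$-switch for $\theta$ exists. Then there are constants $M,\Delta>0$ with the following property. From any $f$-regular system $(X,\mathcal F)$, one can build in polynomial time an undirected graph with maximum degree at most $\Delta$ and node set $V\supseteq\mathcal F$ such that, under $\mathrm{WC}(\theta)$,*

$$\big|\,\mathbb I(S)/M-\mathrm{cov}(S)\,\big|\le\xi\,(|X|+|S|)\qquad\text{for all }S\subseteq V.$$

*Proof.* Let the switch have $h$ inner nodes. Let $N$ be a large constant, and put $M=N\sigma_f$. Create a node for each set. For each element, create $N$ copies of the switch, whose ports are the $f$ sets containing that element. All degrees are bounded by a constant. Inner nodes keep their degrees, so the edges entering them keep their probabilities.

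Each copy belonging to a covered element contributes at least $\sigma_1$. Thus $\mathbb I(S)\ge(1-\eta)M\,\mathrm{cov}(S)$, which proves one direction.

For the other direction, call a copy *dirty* if one of its inner nodes is a seed, and *clean* otherwise. Call a set node *exposed* if it is a port of more than $\eta N$ dirty copies. There are at most $|S|$ dirty copies. Hence at most $f|S|/(\eta N)$ set nodes are exposed, and they cover at most $f^2|S|/(\eta N)$ elements.

An inner node of a clean copy is activated only if a live path inside that copy leads to it from a port. This event depends only on the edges entering the inner nodes of the copy. In particular, each clean copy contributes at most $\sigma_f$.

Let $A$ be a set node that is neither a seed nor exposed. It is a port of at least $N$ copies, with equally many neighbors in each. So at most an $\eta$ fraction of its neighbors lie in dirty copies. For every other neighbor $u$, the event above has probability less than $\eta$ and is independent of the edge $(u,A)$. By a union bound over its incoming edges, $A$ is activated with probability at most $2\theta\eta$.

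Now take a clean copy with no seeded or exposed port. It contributes nothing unless some port is activated without using the edges that enter its inner nodes. This event has probability at most $2\theta\eta f$ and is independent of those edges. The copy therefore contributes at most $2\theta\eta f\sigma_f$.

Adding the dirty copies and the at most $f|X|$ set nodes gives

$$\mathbb I(S)\le M\Big(\mathrm{cov}(S)+\frac{f^2|S|}{\eta N}+2\theta\eta f|X|\Big)+h|S|+f|X|.$$

Since $2\theta\eta f\le\xi/2$, the lemma follows for a sufficiently large constant $N$. ∎

**Theorem 1.** *For every $\epsilon\in(0,1/e)$ there is a $\Delta$ such that IM under WC model is NP-hard to approximate within $1-1/e+\epsilon$ on undirected graphs of maximum degree at most $\Delta$. A randomized polynomial-time algorithm attaining this ratio with probability at least $1/2$ would imply NP = RP.*

*Proof.* Take an instance of Lemma 2 with parameter $\epsilon/2$, and apply Lemmas 5 and 6 with $\xi=\epsilon/10$. For $|S|\le k\le|X|$, the error in Lemma 6 is at most $\epsilon|X|/5$.

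In the YES case, $OPT_k\ge(1-\epsilon/5)M|X|$. Any $(1-1/e+\epsilon)$-approximate solution $S$ then satisfies

$$\mathrm{cov}(S)\ge(1-1/e+\epsilon-2\epsilon/5)|X|>(1-1/e+\epsilon/2)|X|.$$

In the NO case, no set of $k$ nodes has such coverage. Computing $\mathrm{cov}(S)$ thus separates the two cases, and never errs on a NO instance. ∎

### 3.3 Theoretical Analysis

**Proof of Lemma 5.** Fix $L\ge1$ and $\rho>1$ with $\rho^{-2}f^{-2^{-L}}>1-\eta$. Asymptotic notation refers to an integer $t\to\infty$, with $f,L,\rho$ fixed. Put

$$D=t^{4L+2},\qquad s_i=t^{-2L-i},\qquad a_1=f,\qquad a_i=t^{2L+1-i}\quad(2\le i\le L+1).$$

*Construction.* There are layers $V_1,\dots,V_L$ of a common size $n_0$. Each node of $V_i$ has

- $a_i$ neighbors in $V_{i-1}$, where $V_0$ is the set of ports;
- $a_{i+1}$ neighbors in $V_{i+1}$, or $a_{L+1}$ private leaves if $i=L$;
- $d_i=D-a_i-a_{i+1}$ neighbors in $V_i$.

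Thus every node of $V_1,\dots,V_L$ has degree $D$. Such a graph exists with $n_0=2D$: use regular graphs within layers and regular bipartite graphs between them. By Lemma 4, the graph induced by $V_1,\dots,V_L$ can be given arbitrarily large girth. We will choose $t$ first and the girth afterwards; none of the estimates used to choose $t$ depends on $n_0$.

A leaf is activated exactly when its neighbor is, so we may ignore the edges leaving leaves.

*A local expansion.* The parameters satisfy

$$\frac1D=s_1^2,\qquad \frac{a_is_{i-1}}D=s_i^2\quad(2\le i\le L),\qquad\frac{a_i+a_{i+1}+1}{D}=o(s_i)\quad(1\le i\le L).\tag{1}$$

Fix constants $y,y'>0$ and a node of $V_i$. Give its neighbors values $w(u)$ as follows.

- Either $d_i$ or $d_i-1$ neighbors in $V_i$ have value $ys_i$.
- If $i\ge2$, either $a_i$ or $a_i-1$ neighbors in $V_{i-1}$ have value $y's_{i-1}$. If $i=1$, exactly $y'$ ports have value $1$.
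- If $i<L$, the neighbors in $V_{i+1}$ have nonnegative values that are $O(s_i)$.
- All other neighbors have value $0$.

By (1), the sum $\mu=\sum_uw(u)/D$ equals $ys_i+y's_i^2+o(s_i^2)$. Also, $\sum_u(w(u)/D)^2\le\mu/D=o(s_i^2)$. Therefore

$$1-\prod_u\Big(1-\frac{w(u)}D\Big)=\mu-\frac{\mu^2}2+o(s_i^2)=ys_i+\Big(y'-\frac{y^2}2+o(1)\Big)s_i^2.\tag{2}$$

Define $y_i(j)=2(j/2)^{2^{-i}}$. Then $y_0(j)=j$ and $y_i(j)^2/2=y_{i-1}(j)$.

*Upper bound with all ports seeded.* Let $w=1$ on the ports and $w=\rho\,y_i(f)s_i$ on $V_i$. The coefficient $y'-y^2/2$ in (2) is $(1-\rho^2)f$ for $i=1$, and $(\rho-\rho^2)y_{i-1}(f)$ for $i\ge2$. Both are negative, so Lemma 3 applies for large $t$.

In particular, nodes of $V_1$ are activated with probability $O(s_1)$, which gives condition 2. Since $a_{L+1}s_L=t^{-2L}$ and every $s_i$ is $o(t^{-2L})$, we also get

$$\sigma_f\le n_0\,t^{-2L}\big(\rho\,y_L(f)+o(1)\big).\tag{3}$$

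*Lower bound with one port seeded.* Define

$$\varphi_1(b)=1-\Big(1-\frac bD\Big)^{d_1-1}\Big(1-\frac1D\Big),\qquad \varphi_i(b,b')=1-\Big(1-\frac bD\Big)^{d_i-1}\Big(1-\frac{b'}D\Big)^{a_i-1}\quad(i\ge2).$$

Starting from $b_i^{(0)}=0$, let $b_1^{(r+1)}=\varphi_1(b_1^{(r)})$ and $b_i^{(r+1)}=\varphi_i(b_i^{(r)},b_{i-1}^{(r)})$. The maps are continuous and increasing, so the iterates increase to a fixed point $(b_1,\dots,b_L)$.

Let $z_i=y_i(1)s_i/\rho$. We show by induction on $i$ that $b_i>z_i$ for large $t$. Consider the function $b\mapsto\varphi_i(b,b_{i-1})-b$, omitting the second argument if $i=1$. It is concave, and positive at $0$. It is also positive at $z_i$. Indeed, for $i\ge2$ we may decrease $b_{i-1}$ to $z_{i-1}$ and apply (2), whose coefficient is $(\rho^{-1}-\rho^{-2})y_{i-1}(1)>0$. For $i=1$, the coefficient is $1-\rho^{-2}>0$. The function is thus positive on $[0,z_i]$, and its zero $b_i$ exceeds $z_i$.

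Choose $r$ with $b_i^{(r)}\ge z_i$ for all $i$, and make the girth larger than $2r+1$. Within the layers, the ball of radius $r$ around any node $v$ is a tree, which we root at $v$. Say that a node $u$ of this tree is *reached from below* if a live path goes from the seeded port into the subtree of $u$ and then upward to $u$.

We claim that a node of $V_i$ at depth $r-\ell$ is reached from below with probability at least $b_i^{(\ell)}$. This is trivial for $\ell=0$. For $\ell>0$, the node has at least $d_i-1$ children in $V_i$. It also has at least $a_i-1$ children in $V_{i-1}$ if $i\ge2$, or an edge from the seeded port if $i=1$. These ways of being reached use disjoint sets of edges and are therefore independent. The claim follows by induction on $\ell$.

Taking $\ell=r$, every node of $V_L$ is activated with probability at least $z_L$. Counting only leaves,

$$\sigma_1\ge n_0\,t^{-2L}\,y_L(1)/\rho.\tag{4}$$

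By (3) and (4), $\sigma_1/\sigma_f\ge\rho^{-2}f^{-2^{-L}}-o(1)$. This exceeds $1-\eta$ for large $t$. ∎

## 4 EXTENSION TO THE WC VARIANT

For $\theta>1$, a single supercritical layer already saturates. The difficulty is to keep it from activating the ports. We shield it with nodes whose degrees are inflated by leaves. Schoenebeck et al. [15] likewise inflate degrees to imitate directed edges.

**Lemma 7.** *For every $\theta>1$, $f\ge1$ and $\eta\in(0,1)$, there is an $(f,\eta)$-switch for $\theta$.*

*Proof.* Let $\zeta\in(0,1)$ solve $\zeta=1-e^{-\theta\zeta}$. Choose $0<\zeta^-<\zeta<\zeta^+<1$ with $\zeta^-/\zeta^+>1-\eta$. By strict concavity, $1-e^{-\theta\zeta^-}>\zeta^-$ and $1-e^{-\theta\zeta^+}<\zeta^+$.

Let $t>\theta$ be a large integer. Take two layers $V_1,V_2$ of size $n_0$, joined by a perfect matching. Join every node of $V_1$ to all ports, and let $V_2$ induce a $t^2$-regular graph of large girth. Give every node of both layers $t$ private leaves. The degrees are $t+f+1$ in $V_1$ and $D=t^2+t+1$ in $V_2$. As before, we ignore edges leaving leaves.

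*All ports seeded.* A node of $V_1$ needs a live edge from a port or from its partner. It is therefore activated with probability at most $\theta(f+1)/t$, which gives condition 2 for large $t$. Next,

$$1-(1-\theta\zeta^+/D)^{t^2}(1-\theta/D)\;\longrightarrow\;1-e^{-\theta\zeta^+}<\zeta^+ .$$

By Lemma 3, nodes of $V_2$ are activated with probability at most $\zeta^+$, even if all of $V_1$ is seeded. Hence $\sigma_f\le n_0\big((t+1)\zeta^++2\theta(f+1)\big)$.

*One port seeded.* Each node of $V_2$ has its own two-edge path from that port. These paths are live independently, each with probability $\pi=\theta^2/((t+f+1)D)>0$. The map

$$\varphi(b)=1-(1-\pi)(1-\theta b/D)^{t^2-1}$$

is increasing and concave. It satisfies $\varphi(0)>0$ and, for large $t$, $\varphi(\zeta^-)>\zeta^-$. As in Section 3.3, its $r$-th iterate from $0$ exceeds $\zeta^-$ for some $r$. If the girth exceeds $2r+1$, the same induction over a tree shows that every node of $V_2$ is activated with probability at least $\zeta^-$. Thus $\sigma_1\ge n_0(t+1)\zeta^-$, and condition 1 holds for large $t$. ∎

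**Theorem 2.** *For every $\epsilon\in(0,1/e)$ there is a $\theta_0\in(0,1)$ such that Theorem 1 holds under $\mathrm{WC}(\theta)$ for every fixed $\theta\ge\theta_0$, with $\Delta$ depending on $\epsilon$ and $\theta$.*

*Proof.* The proof of Theorem 1 needs only a suitable switch. For $\theta>1$, use Lemma 7. For $\theta\le1$, the required $f$ and $\eta$ depend only on $\epsilon$. Activation probabilities in a fixed gadget are continuous in $\theta$, and the inequalities of Definition 2 are strict. So the switch of Lemma 5 remains a switch on some interval $[\theta_0,1]$. ∎

Lemma 6 also transfers the usual worst-case example for greedy coverage. This needs no complexity assumption.

**Corollary 1.** *For all $\theta\ge1$, $k\ge2$ and $\epsilon>0$, there is an undirected graph on which greedy selection with exact influence values under $\mathrm{WC}(\theta)$ obtains at most $\big(1-(1-1/k)^k+\epsilon\big)OPT_k$.*

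*Proof.* Take a grid with $k$ columns and $k+1$ rows, and a large integer $T$. Each cell in row $i\le k$ has $Tk^{k-i}(k-1)^{i-1}$ elements, and each cell in the last row has $T(k-1)^k$. The sets are the columns and the first $k$ rows, with one private element added to each of these rows. Pad with singletons to make the system $f$-regular for some $f$.

Once rows $1,\dots,i-1$ are chosen, row $i$ adds at least one more element than any other set does. Apply Lemma 6 with $\xi(|X|+k)<1/2$. Greedy selection on the resulting graph then chooses the rows in order. They cover $Tk^{k+1}(1-(1-1/k)^k)+k$ elements, while the columns cover $Tk^{k+1}$. Taking $T$ large proves the claim. ∎

## 5 WEAKLY INFLUENTIAL SCENARIOS

In this section, $G$ is any directed graph under IC model whose in-weights are at most $c=1-\gamma$, with $0<\gamma<1$. The following lemma limits how strongly such a network can saturate.

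**Lemma 8.** *For every $S\subseteq V$, the RR set $R$ of any target satisfies*

$$\Pr\big[|R\cap S|=1\big]\ \ge\ \frac{\gamma^3}8\,\Pr[R\cap S\ne\emptyset].$$

The factor does not depend on $n$, or on how rarely $R$ meets $S$. Section 5.1 gives the resulting algorithm, and Section 5.2 proves the lemmas.

### 5.1 Rounding Algorithm

For $x\in[0,1]^V$, write $x(R)=\sum_{u\in R}x_u$. For a random RR set $R$, define

$$\Lambda(x)=\mathbb E\big[\min\{1,x(R)\}\big],\qquad\Phi(x)=\mathbb E\Big[1-\prod_{u\in R}(1-x_u)\Big].$$

By Lemma 1, both equal $\mathbb I(S)/n$ at $x=\mathbf 1_S$. The standard comparison is $\Phi\ge(1-1/e)\Lambda$ [2]. Lemma 8 allows us to strengthen it. Put

$$\lambda=\lceil8\ln(128/\gamma^3)\rceil,\qquad\kappa=\frac{\gamma^3}{288\lambda}=\Omega\Big(\frac{\gamma^3}{\log(2/\gamma)}\Big).$$

**Lemma 9.** *$\Phi(x)\ge(1-1/e+\kappa)\Lambda(x)$ for all $x\in[0,1]^V$.*

The algorithm applies the pipage rounding of Ageev and Sviridenko [2] to sampled RR sets. Let $\hat\Lambda$ and $\hat\Phi$ be the sample averages corresponding to $\Lambda$ and $\Phi$. Given $x\in[0,1]^V$ with $\sum_ux_u=k$, pipage rounding finds in polynomial time a set $S$ of size $k$ with $\hat\Phi(\mathbf 1_S)\ge\hat\Phi(x)$.

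> **Algorithm 1:** RR-Rounding$(G,k,\gamma)$
> 1. Set $\xi=\kappa/(8n)$ and sample $\Theta(\xi^{-2}n\log(n/\xi))$ independent random RR sets.
> 2. By linear programming, maximize $\hat\Lambda(x)$ over $x\in[0,1]^V$ with $\sum_ux_u=k$.
> 3. Return the set $S$ obtained from $x$ by pipage rounding.

**Theorem 3.** *If all in-weights are at most $1-\gamma$, Algorithm 1 runs in time polynomial in the input size and $1/\gamma$. With probability at least $1-1/n$, it returns a $(1-1/e+\kappa/2)$-approximate solution.*

*Proof.* Both $\Lambda$ and $\hat\Lambda$ are $1$-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality with error $\xi/3$ at each point of a grid of spacing $\xi/(3n)$. By a union bound, with probability at least $1-1/n$ we have $|\hat\Lambda-\Lambda|\le\xi$ on all of $[0,1]^V$.

The value $\Phi(x)$ is the average of $\Lambda$ over independent roundings of $x$, and the same holds for $\hat\Phi$ and $\hat\Lambda$. Hence $|\hat\Phi-\Phi|\le\xi$ as well. By the optimality of $x$, we have $\Lambda(x)\ge OPT_k/n-2\xi$. Lemma 9 now gives

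$$\mathbb I(S)/n\ \ge\ \Phi(x)-2\xi\ \ge\ (1-1/e+\kappa)\,OPT_k/n-4\xi.$$

Since $OPT_k\ge1$, we have $4\xi\le(\kappa/2)\,OPT_k/n$. ∎

### 5.2 Theoretical Analysis

**Proof of Lemma 8.** Suppose first that no edge enters $S$. For a target $v$ with RR set $R$, let $Q=\Pr[R\cap S\neq\emptyset]$ and $U=\Pr[|R\cap S|=1]$. We prove two inequalities, each by induction on the number of nodes:

$$U\ge Q^3,\tag{5}$$

$$U\ge\frac\gamma4\,Q\Big(Q+\frac\gamma2\Big).\tag{6}$$

Both hold if $v\in S$, since then $U=Q=1$. Both also hold if $Q=0$. So assume $v\notin S$ and $Q>0$, and note that $Q\le c<1$.

*A recursion.* Let $h$ be convex with $h(0)=0$. Suppose that $U\ge h(Q)$ holds in every smaller network satisfying our assumptions.

List the edges entering $v$ as $e_i=(u_i,v)$, with probabilities $p_i$, for $i=1,\dots,d$. Let $R_i$ be the RR set of $u_i$ in $G-v$ if $e_i$ is live, and let it be empty otherwise. Put $W_i=R_1\cup\dots\cup R_i$ and $W_0=\emptyset$, so that $R=\{v\}\cup W_d$. Define

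$$\alpha_i=\Pr\Big[\bigcup_{j<i}R_j\text{ misses }S\Big],\qquad\beta_i=\Pr\Big[\bigcup_{j>i}R_j\text{ misses }S\Big].$$

Both are at least $1-Q$. Reversing the list exchanges these two numbers for each edge.

The set $W_{i-1}$ can be revealed by examining only $e_1,\dots,e_{i-1}$ and the edges of $G-v$ whose heads lie in $W_{i-1}$. No live edge of $G-v$ enters it from outside. Hence, if $e_i$ is live and $u_i\notin W_{i-1}$, then $W_i\setminus W_{i-1}$ is a fresh RR set of $u_i$ in $G-v-W_{i-1}$. Otherwise $W_i=W_{i-1}$.

Given $W_{i-1}$, let $q_i$ be the probability that such a fresh RR set meets $S$, with $q_i=0$ if $u_i\in W_{i-1}$. Splitting according to the first $W_i$ that meets $S$ gives

$$Q=\sum_i\delta_i,\qquad\text{where}\quad\delta_i=p_i\alpha_i\,\mathbb E[\,q_i\mid W_{i-1}\text{ misses }S\,].$$

Given a set $W_{i-1}$ that misses $S$, the probability that $|W_i\cap S|=1$ is at least $p_ih(q_i)$. Given $W_i$ as well, the remaining search takes place in $G-v-W_i$. It misses $S$ with probability at least $\beta_i$, because deleting nodes can only shrink RR sets. Summing over $i$ and applying Jensen's inequality,

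$$U\ \ge\ \sum_i\beta_i\,p_i\alpha_i\;h\Big(\frac{\delta_i}{p_i\alpha_i}\Big).\tag{7}$$

*Proof of (5).* Let $\tau=(\sqrt5-1)/2$, so that $\tau^2=1-\tau$ and $1/\tau=1+\tau$.

Suppose first that $Q\ge\tau$. Consider a backward walk from $v$ that moves from a node $w$ to $u$ with probability $p(u,w)$, and halts with the remaining probability. It halts on reaching $S$. The probability that a given path from $S$ to $v$ is live equals the probability that the walk follows that path in reverse. These probabilities therefore sum to at most one. Consequently $1\ge\mathbb E|R\cap S|\ge2Q-U$, and

$$U-Q^3\ \ge\ 2Q-1-Q^3=(1-Q)(Q^2+Q-1)\ \ge\ 0.$$

Suppose next that $Q<\tau$, so that $\alpha_i,\beta_i\in[\tau^2,1]$. The function $\alpha/\sqrt\beta+\beta/\sqrt\alpha$ is convex in each variable. Its values at the corners of $[\tau^2,1]^2$ are $2,2,2$ and $2\tau$, so it is at most $2$ on this square. Hence, for the chosen list of edges or for its reverse, the numbers $m_i=p_i\alpha_i/\sqrt{\beta_i}$ sum to at most $\sum_ip_i\le1$. Using that list, (7) with $h(z)=z^3$ and Hölder's inequality give

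$$U\ \ge\ \sum_i\frac{\delta_i^3}{m_i^2}\ \ge\ \frac{(\sum_i\delta_i)^3}{(\sum_im_i)^2}\ \ge\ Q^3.$$

*Proof of (6).* Let $h(z)=\frac\gamma4z(z+\frac\gamma2)$. If $Q\ge\gamma/2$, then $h(Q)\le Q^3$ and (5) suffices. Otherwise, use (7) with $\beta_i\ge1-Q$ and $\sum_ip_i\alpha_i\le c$. By the Cauchy–Schwarz inequality,

$$U\ \ge\ \frac\gamma4\,Q\,(1-Q)\Big(\frac Qc+\frac\gamma2\Big).$$

This is at least $h(Q)$, because

$$(1-Q)\Big(\frac Qc+\frac\gamma2\Big)-\Big(Q+\frac\gamma2\Big)=\frac Qc\Big(\gamma-Q-\frac{c\gamma}2\Big)\ge0.$$

*Restoring the edges entering $S$.* In a general network, let $R^\circ$ be the RR set obtained by ignoring these edges. It meets $S$ exactly when $R$ does. By (6),

$$\Pr[|R^\circ\cap S|=1]\ge\frac{\gamma^2}8\Pr[R\cap S\ne\emptyset].$$

Given $R^\circ\cap S=\{s\}$, no edge entering $s$ is live with probability at least $1-c=\gamma$. In that case $R=R^\circ$. ∎

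**Proof of Lemma 9.** Form a random set $S$, independent of $R$, by including each node $u$ independently with probability $1-(1-x_u)^\lambda$. For a fixed $R$, put $y=x(R)$ and $\bar y=\min\{1,y\}$, and define

$$g=1-\prod_{u\in R}(1-x_u)-(1-1/e)\bar y,\qquad\psi=\Pr_S\big[|R\cap S|=1\big].$$

Since $1-\prod_{u\in R}(1-x_u)\ge1-e^{-\bar y}\ge(1-1/e)\bar y$, we have $g\ge0$ and $\Pr_S[R\cap S\neq\emptyset]\ge\bar y/2$. We claim that

$$\psi\le9\lambda g+\frac{\gamma^3}{32}\,\bar y.\tag{8}$$

- **Case 1: $y\le1/2$.** Here $1-e^{-y}\ge3y/4$, so $g\ge(1/e-1/4)y\ge y/9$. Also $\psi\le\lambda y$.
- **Case 2: $x_u\ge1/4$ for some $u\in R$.** The product in $g$ is at most $\frac34e^{1/4}e^{-y}\le0.964\,e^{-\bar y}$. Thus $g\ge0.036/e>1/81$. As $\lambda\ge9$, we get $\psi\le1\le9\lambda g$.
- **Case 3: $y>1/2$ and $x_u<1/4$ for all $u\in R$.** Then
$$\psi\le\sum_{u\in R}\lambda x_ue^{-\lambda(y-x_u)}\le\lambda ye^{-\lambda y/2}\le2e^{-\lambda/8}\le\frac{\gamma^3}{64}\le\frac{\gamma^3}{32}\,\bar y.$$

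Now average Lemma 8 over $S$ and the target, and average (8) over $R$:

$$\frac{\gamma^3}{16}\Lambda(x)\ \le\ \mathbb E[\psi]\ \le\ 9\lambda\,\mathbb E[g]+\frac{\gamma^3}{32}\Lambda(x).$$

Hence $\Phi(x)-(1-1/e)\Lambda(x)=\mathbb E[g]\ge\kappa\Lambda(x)$. ∎

## 6 ADDITIONAL RELATED WORK

Under the linear threshold model on undirected graphs, Schoenebeck et al. [15] show that greedy selection exceeds the ratio $1-(1-1/k)^k$ by $\Omega(1/k^3)$, and in the worst case by only $O(k^{-0.2})$. Corollary 1 shows that WC model has no such surplus. Liu and Tao [13] prove APX-hardness for the linear threshold model on acyclic graphs. Our results do not address that model.

Barman et al. [4] determine the optimal ratio for coverage problems in which an element covered $j$ times earns a concave reward. A single critical layer of our gadget yields the reward $\sqrt j$, whose optimal ratio exceeds $1-1/e$. This is why we compose many layers.

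Bounded curvature is another known route past $1-1/e$ [6], but it does not imply Theorem 3. Even when $c<1$, a node can have arbitrarily large influence while its marginal gain with respect to all other nodes is at most one.

## 7 CONCLUSION

Unless NP = RP, the approximation ratio of SUBSIM cannot be improved by a constant under WC model, or under the WC variant with fixed $\theta\ge1$, even on undirected graphs of bounded degree. Under IC model, it can be improved as soon as in-weights are bounded by a constant $c<1$. The exact order of the best improvement as $c\to1$ remains open, as does the question of achieving it in nearly linear time.
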